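# Which Queries Can Be Answered Privately with Foreign Keys? A Dichotomy for Component-wise Queries under Non-uniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a database with foreign keys, one individual may own arbitrarily many rows, so differentially private (DP) mechanisms are judged by how much the answer changes when a few individuals are deleted. Polynomial-time mechanisms are known for aggregates over select-project-join queries, and super-polynomial ones for arbitrary queries. This article determines how far polynomial time reaches. A *private approximation scheme* returns a count or non-negative sum over the answers of a query, up to a factor $1\pm\gamma$ and up to the deletion of polylogarithmically many individuals. We consider all generic queries that can be evaluated separately on the connected components of the data, a class that contains the `GROUP BY` version of every generic query. Assuming the non-uniform Exponential Time Hypothesis (ETH), such a query has a scheme under every foreign-key policy *if and only if* it is equivalent to a union of select-project-join queries. Every other such query is already hard when each row has one owner and different owners may hold the same fact. It remains hard when both the approximation factor and the number of deletions are $2^{(\log N)^{1/30}}$, for inputs of size $N$. The policy matters: counting selected reachable pairs is hard when edges have arbitrary owners, whereas we give a scheme for all unions of conjunctive regular path queries under node-DP.

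**Additional Key Words and Phrases:** Differential privacy, foreign-key constraint, dichotomy, negation, recursion

## 1 Introduction

A differentially private SQL engine must hide the presence of each user together with every row that references that user through foreign keys (FKs). Since there can be any number of such rows, noise calibrated to the worst case is useless. Dong, Fang, Yi, Tao, and Machanavajjhala [9] overcame this obstacle for select-project-join-aggregate (SPJA) queries, and they named arbitrary SQL as the ultimate goal of the area. Very ordinary queries lie between the two.

*Example 1.1.* Consider the relations `Listing(product, uid)`, `Complaint(product, cid, uid)`, and `Link(src, dst, uid)`, where `uid` is an FK to the private relation of users. An analyst may want to count, subject to some public selection condition,

1. the listed products that have a complaint;
2. the listed products that have no complaint;
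3. the pairs of pages joined by a path of links.

The first is an SPJA query. The second needs `NOT EXISTS`, and the third needs `WITH RECURSIVE`. All three are easy to evaluate without privacy. □

### 1.1 Accuracy over the Down-Neighborhood

The benchmark proposed in [9] is the *down-neighborhood* of the instance, which consists of the instances obtained by deleting a user. Their mechanisms R2T and OPT² are optimal for this benchmark, up to logarithmic and doubly logarithmic factors respectively, on queries without projection. With projection, they prove that the benchmark cannot be met.

This impossibility disappears if a few more deletions are allowed. For any function with a finite range, a DP mechanism can return a value between the smallest and largest answers obtainable by deleting logarithmically many users [11, 19]. Privacy therefore rules out none of the queries in Example 1.1. However, these general mechanisms examine every small set of users, which takes super-polynomial time.

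### 1.2 The Issue with Negation and Recursion

Such a search cannot be avoided for a function given as a black box [19]. A SQL query is not a black box: it is a short, fixed expression, and the mechanism sees exactly how each answer is derived. The linear programs (LPs) of [9] exploit this information. One could hope that better relaxations would handle anti-joins, nested aggregation, and recursion in turn. We show that, under a standard complexity assumption, they cannot do so for general FK policies.

### 1.3 Our Contributions

Call a query *component-wise* if it can be evaluated separately on parts of the database that share no value. The queries underlying Example 1.1 are component-wise, and every query becomes so when it is evaluated once per value of a grouping key. The *owner policy* is the policy of Example 1.1: each row has one FK to its owner, the query does not read this column, and different users may hold the same fact. Queries are generic in the usual sense (Section 3.1), and private approximation schemes are defined in Section 4.

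**Theorem 1.2.** *Assume non-uniform ETH. For every component-wise query $q$, the following are equivalent.*

1. *$q$ is equivalent to a finite union of select-project-join queries.*
2. *$q$ has a private approximation scheme under every acyclic FK policy.*
3. *$q$ has a private approximation scheme under the owner policy.*

The theorem is not tied to a query language. Among component-wise queries, it says that the operators treated in [9], together with union, already express everything that can be supported efficiently under all policies.

The two sides are far apart. In the tractable case, we obtain pure $\varepsilon$-DP, relative error $\gamma$, and failure probability $\beta$, up to the deletion of
$$O\!\left(\frac{1}{\varepsilon\gamma}\log\frac{\log (Q(\mathbf I)+2)}{\gamma\beta}\right)$$
users, where $Q(\mathbf I)$ is the true answer. This direction needs no assumption, and it is a short rounding argument on top of known techniques.

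Our main contribution is the converse. For every other component-wise query, polynomial time does not achieve an approximation factor of $2^{(\log N)^{1/30}}$ under the owner policy, even up to that many deletions and with approximate DP. This holds for constant $\varepsilon$ with $\beta=1/N$, and for $\varepsilon=1/\log N$ with $\beta=1/3$. Ordinary randomized ETH suffices for all non-monotone queries and for reachability. Section 6.5 extends the lower bound to error guarantees of the two-sided form used in [9]. For non-monotone queries, that extension assumes the hardness of planted clique.

Finally, we show that the hardness of reachability comes from the FK policy. Under node-DP, every union of conjunctive regular path queries has a scheme (Theorem 5.6).

### 1.4 Organization

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 presents the mechanism and its two instantiations. Section 6 proves the lower bound and Theorem 1.2. Section 7 discusses the scope of the results.

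## 2 Related Work

The DP policy for FK constraints is due to Kotsogiannis et al. [18]. LP-based mechanisms go back to Kasiviswanathan et al. [15] and to Chen and Zhou [7], who treat positive relational algebra. For SPJA queries, the error bounds in [9] depend on the largest indirect contribution of a user, which may be as large as the answer. Fang, Dong, and Yi [11] introduce the shifted inverse mechanism for monotone functions, with LP relaxations for several aggregates. Knop and Steinke [17] study distinct counting, and Qiu, Xiao, and Yang [22] accelerate join aggregation by sampling. Our mechanism combines the inverse viewpoint of [11] with the idea from OPT² of running the sparse vector technique on an LP proxy.

Linder et al. [19] handle arbitrary functions. They, Steinke and Steinke [23], and Brown et al. [4] prove lower bounds on the number of calls to a black-box function. Those bounds do not apply to a fixed, known query. The cryptographic lower bounds of [10] concern the release of many queries. Using group privacy to obtain computational hardness for high-confidence mechanisms appears in the work of Georgiev and Hopkins [12] on sparse mean estimation. We know of no earlier characterization of the tractable queries that goes beyond a particular query language.

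Our reduction passes through a bicriteria gap for densest $k$-subhypergraph. Other gaps for this problem follow from a strong planted clique hypothesis [21]. Graphs of partial assignments were used for densest subgraph by Braverman et al. [3] and Manurangsi [20], whose case analysis inspired that of Lemma 6.2. Random subsampling of such graphs is used by Chalermsook et al. [5]. We combine these ideas with the container argument of Kleitman and Winston [16]. The rounding for path queries is a vertex version of Gupta's directed multicut argument [13]. We prove all of these ingredients in the form we need.

## 3 Preliminaries

### 3.1 Database Queries

Fix a schema. A *fact* is a tuple of one of its relations, with values in $\mathbb N$. A *query* $q$ maps each finite set $A$ of facts to a set $q(A)$ of *answers*, which are tuples of a fixed positive arity over the values in $A$. As usual [6], queries are *generic*. We allow comparisons, so we only require $q(\pi(A))=\pi(q(A))$ for every order-preserving injection $\pi$ on the values in $A$.

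An *SPJU query* is a finite union of select-project-join queries whose predicates compare attributes using $=$, $\ne$, and $<$. Self-joins are allowed, and equivalent queries are identified.

A query is *monotone* if $A\subseteq A'$ implies $q(A)\subseteq q(A')$. A *minimal witness* for an answer $a$ is an inclusion-minimal set $A$ with $a\in q(A)$.

**Lemma 3.1.** *A query is SPJU if and only if it is monotone and its minimal witnesses have bounded size.*

*Proof.* An SPJU query is monotone, and its minimal witnesses are no larger than its largest join. Conversely, if the size is bounded, there are finitely many pairs of an answer and a minimal witness up to order-preserving renaming. For each pair, join one atom per fact, select on the order of the values, and project onto the answer. By genericity and monotonicity, the union of these queries is $q$. □

A query is *component-wise* if $q(A\cup A')=q(A)\cup q(A')$ whenever $A$ and $A'$ share no value. This is distribution over components in the sense of Ameloot et al. [2].

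The *grouped version* $q^G$ of an arbitrary query adds a key column to each relation and to the output, and evaluates $q$ separately for each key. It is always component-wise. By Lemma 3.1, it is SPJU exactly when $q$ is.

### 3.2 DP in Relational Databases with FK Constraints

We use the model of [9, 18] and call the tuples of the primary private relation *users*. An instance $\mathbf I$ consists of a set of users and a set of *rows*. A row is a fact together with the set of users that it references, directly or indirectly. The FK columns need not be visible to the query. In an acyclic FK policy, a row references at most $\lambda$ users, for a constant $\lambda\ge1$ determined by the schema.

Two policies will be important. Under the *owner policy*, every row references exactly one user, who is said to *hold* its fact, and any set of such rows is allowed. Under *node-DP*, the users are the nodes of an edge-labeled directed graph, and an edge references its endpoints.

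We write $\mathbf I-S$ for the result of deleting the users in $S$ and all rows that reference them. The instances $\mathbf I$ and $\mathbf I-\{u\}$ are *neighbors*. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathbf I)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in\mathcal O]+\delta$$
for all neighbors $\mathbf I,\mathbf I'$ and all events $\mathcal O$. It is $\varepsilon$-DP if $\delta=0$.

Let $q(\mathbf I)$ be the result of $q$ on the facts of $\mathbf I$. The quantity to be released is
$$Q(\mathbf I)=\sum_{a\in q(\mathbf I)}\psi(a).$$
Here $\psi$ is a public non-negative integer weight, given as a table or a circuit. A count under a selection condition has $\psi\in\{0,1\}$. The query is fixed, and $N$ denotes the total length of $\mathbf I$ and $\psi$. The symbol $\log$ denotes the logarithm to base 2.

### 3.3 Common DP Tools

Iterating the definition gives *group privacy*: if $|S|\le k$, then
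$$\Pr[\mathcal M(\mathbf I)\in\mathcal O]\ \ge\ e^{-\varepsilon k}\Pr[\mathcal M(\mathbf I-S)\in\mathcal O]-k\delta. \tag{1}$$

The *sparse vector technique* (SVT) [10] takes a threshold $T$ and functions $f_1,f_2,\dots$ that change by at most 1 between neighbors. It draws $\tilde T=T+Lap(2/\varepsilon)$ and returns the first $j$ with $f_j(\mathbf I)+Lap(4/\varepsilon)>\tilde T$, using fresh noise for each $j$.

**Lemma 3.2** ([9, Lemma 3.5]). *SVT is $\varepsilon$-DP. If $f_{j^*}(\mathbf I)\ge T+6\ln(2/\beta)/\varepsilon$, then with probability at least $1-\beta$ it returns some $j\le j^*$ with $f_j(\mathbf I)\ge T-6\ln(2j^*/\beta)/\varepsilon$.*

As is customary, we count drawing and comparing a Laplace variable as one step.

### 3.4 Complexity Assumptions

*Randomized ETH* [14] says that no bounded-error algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$. *Non-uniform ETH* says that, for some $c>0$ and all sufficiently large $m$, this problem needs circuits of size $2^{cm}$. The second statement implies the first.

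We use the near-linear PCP theorem in its standard bounded-occurrence form.

**Theorem 3.3** (Dinur [8]). *There are constants $\eta>0$ and $d$, and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $n\le m\,\mathrm{polylog}\,m$ variables, each occurring in at most $d$ clauses, with the following properties. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment violates at least $\eta n$ clauses of the output.*

By taking disjoint copies of the output, we may assume instead that $m^{1.01}\le n\le 2m^{1.01}$.

## 4 Private Approximation Schemes

For a *radius* $\rho$, define
$$Q^-_\rho(\mathbf I)=\min_{|S|\le\rho}Q(\mathbf I-S),\qquad Q^+_\rho(\mathbf I)=\max_{|S|\le\rho}Q(\mathbf I-S),$$
and let $DS^\rho_Q(\mathbf I)=\max_{|S|\le\rho}|Q(\mathbf I)-Q(\mathbf I-S)|$. The case $\rho=1$ is the downward local sensitivity of [9].

*Definition 4.1.* A *private approximation scheme* for $q$ takes $\mathbf I$, $\psi$, $\varepsilon\in(0,1]$, and $\gamma,\beta\in(0,1/2]$. It is $\varepsilon$-DP and runs in expected time $\mathrm{poly}(N,1/\varepsilon,1/\gamma,\log(1/\beta))$. With probability at least $1-\beta$, its output satisfies
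$$(1-\gamma)\,Q^-_\rho(\mathbf I)\ \le\ \tilde Q(\mathbf I)\ \le\ (1+\gamma)\,Q^+_\rho(\mathbf I), \tag{2}$$
where $\rho=\mathrm{poly}(\log N,1/\varepsilon,1/\gamma,\log(1/\beta))$.

In particular, a scheme has relative error $O(\gamma)$ whenever no $\rho$ users control more than a $\gamma$ fraction of the answer.

*A Radius Is Necessary.* Suppose that an $\varepsilon$-DP mechanism exceeds $(1+\gamma)Q$ with probability at most $\beta$ on every instance, as a scheme for a monotone query must. Let $k=\lfloor\ln(1/(2\beta))/\varepsilon\rfloor$. By (1), on *every* instance its output is at most $(1+\gamma)Q^-_k(\mathbf I)$ with probability at least $1/2$.

*Only Time Is at Issue.* For any function with finite range $\mathcal Y$, the mechanism of Linder et al. [19, Theorem 3.1] achieves (2) with $\gamma=0$ and $\rho=O(\varepsilon^{-1}\log(|\mathcal Y|/\beta))$. Given a public bound on $N$, we can round $Q$ to powers of $1+\gamma$ and apply it. This meets the accuracy requirement for any query, but not the time requirement.

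## 5 A Mechanism Based on Fractional Deletion

Our mechanism applies to any query that has suitable *derivations*. For every $\mathbf I$ and $a$, let $\mathcal D_{\mathbf I}(a)$ be a family of multisets of users, nonempty exactly when $a\in q(\mathbf I)$. For a vector $x\ge0$ indexed by users, the cost of an answer is
$$c_{\mathbf I}(a,x)=\min_{D\in\mathcal D_{\mathbf I}(a)}\sum_{u\in D}x_u .$$
We require two properties, where $g$ is a non-decreasing function.

- **(P1)** $\mathcal D_{\mathbf I-S}(a)$ consists of the members of $\mathcal D_{\mathbf I}(a)$ that avoid $S$.
- **(P2)** For all $x$ and $\gamma$, there is a set $S$ with $|S|\le g(\|x\|_1/\gamma)$ such that $c_{\mathbf I}(a,x)\le\gamma$ for all $a\in q(\mathbf I-S)$.

Think of $x_u$ as the extent to which $u$ is deleted. The remaining weight, and the amount of deletion needed to reduce it to $y$, are
$$V_{\mathbf I}(x)=\sum_{a\in q(\mathbf I)}\psi(a)\max\{0,\,1-c_{\mathbf I}(a,x)\},\qquad F(\mathbf I,y)=\min\{\|x\|_1: V_{\mathbf I}(x)\le y\}.$$
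Thus $F(\mathbf I,y)$ is the value of the LP
$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_u x_u\\
\text{subject to}\quad&\textstyle v_a+\sum_{u\in D}x_u\ge1, &&a\in q(\mathbf I),\ D\in\mathcal D_{\mathbf I}(a),\\
&\textstyle\sum_a\psi(a)v_a\le y,\qquad x,v\ge0 .
\end{aligned}$$
Its value is $\infty$ if it is infeasible.

**Algorithm 1.** Let $y_1=0$, and let $y_j=(1+\gamma)^{j-2}$ for $j\ge2$. Run SVT on $f_j=-F(\cdot,y_j)$ with $T=-6\ln(2/\beta)/\varepsilon$. If SVT returns $j$, output $y_j$, represented by its index.

**Lemma 5.1.** *If $\mathbf I'=\mathbf I-\{u\}$, then $F(\mathbf I',y)\le F(\mathbf I,y)\le F(\mathbf I',y)+1$.*

*Proof.* By (P1), a feasible solution for $\mathbf I$ restricts to a feasible solution for $\mathbf I'$. Conversely, extend a solution for $\mathbf I'$ by $x_u=1$, with $v_a=0$ for the new answers. Every new derivation contains $u$, so its constraint holds. □

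In particular, $F$ is infinite on both neighbors or on neither, and SVT never stops at such an index. Algorithm 1 is therefore $\varepsilon$-DP.

*Utility Analysis.* Let $j^*$ be the first index with $y_{j^*}\ge Q(\mathbf I)$. Then $j^*\le 3+2\ln(Q(\mathbf I)+1)/\gamma$. Put
$$\kappa=\frac{12}{\varepsilon}\ln\frac{2j^*}{\beta}=O\!\left(\frac1\varepsilon\log\frac{\log(Q(\mathbf I)+2)}{\gamma\beta}\right).$$

**Theorem 5.2.** *Under (P1) and (P2), with probability at least $1-\beta$,*
$$(1-\gamma)\,Q^-_{g(\kappa/\gamma)}(\mathbf I)\le\tilde Q(\mathbf I)\le(1+\gamma)\,Q(\mathbf I).$$
*The expected number of iterations is at most $j^*+4$.*

*Proof.* We have $F(\mathbf I,y_{j^*})=0$. By Lemma 3.2, with probability at least $1-\beta$ the returned index satisfies $j\le j^*$ and $F(\mathbf I,y_j)\le\kappa$. The first inequality gives $y_j\le(1+\gamma)Q(\mathbf I)$. For the lower bound, apply (P2) to an optimal $x$ for $F(\mathbf I,y_j)$. The resulting set has size at most $g(\kappa/\gamma)$, and
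$$y_j\ge V_{\mathbf I}(x)\ge(1-\gamma)\,Q(\mathbf I-S).$$

From index $j^*$ onward, $f_j=0>T$ and no LP needs to be solved. Given the threshold noise $\zeta$, each such iteration stops with probability at least $\frac12e^{-\varepsilon|\zeta|/4}$. The expected number of these iterations is at most $\mathbb E[2e^{\varepsilon|\zeta|/4}]=4$. □

### 5.1 SPJU Queries

**Corollary 5.3.** *Every SPJU query has a private approximation scheme under every acyclic FK policy. If its joins have at most $w$ atoms, the radius is $\lambda w\kappa/\gamma$.*

*Proof.* Take any combination of rows that joins, passes the predicate, and projects to $a$. The set of users referenced by these rows is a derivation of $a$. Property (P1) is immediate, and the LP has polynomial size. A derivation has at most $\ell=\lambda w$ users, so $S=\{u:x_u\ge\gamma/\ell\}$ proves (P2) with $g(z)=\ell z$. □

The proof also works for arbitrary polynomial-time selection predicates.

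*Example 5.4.* Suppose that a million users each list the same $m$ products, and we count the distinct products. Each user's indirect contribution is $m$, so the error bounds of [9] exceed the answer. Here $Q^-_\rho(\mathbf I)=m$ for all $\rho<10^6$. Algorithm 1 thus has relative error $\gamma$ whenever its radius is below a million. □

### 5.2 Regular Path Queries under Node-DP

A *conjunctive regular path query* is a conjunction of atoms, followed by a projection. Each atom requires a walk between two variables whose labels spell a word of a given regular language. Derivations can now be arbitrarily long, so thresholding $x$ no longer proves (P2). We use a cut argument instead.

In a digraph with vertex weights $z\ge0$, let the length of a walk be the total weight of its vertices, including both endpoints.

**Lemma 5.5** (after Gupta [13]). *If the total weight is $Z$, then some set of at most $3Z(6Z+1)$ vertices meets every walk whose endpoints are at distance at least 1.*

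*Proof.* Repeat the following step while some pair $s,t$ at original distance at least 1 is joined by a walk in the current graph. Let $P$ be the set of vertices on current $s$–$t$ walks, and let $d(v)$ be the current distance from $s$. For $\theta\in(1/3,2/3)$, put
$$C_\theta=\{v\in P: d(v)-z_v<\theta\le d(v)\}.$$
By averaging, some $\theta$ has $|C_\theta|\le3\sum_{v\in P}z_v$. Delete this set, and charge $3z_v$ to each $v\in P$.

Let $P^-=\{v\in P:d(v)<\theta\}$ and $P^+=P\setminus P^-$. A walk from $P^-$ to $P^+$ stays in $P$, and its first vertex in $P^+$ belongs to $C_\theta$. Since $s\in P^-\cup C_\theta$ and $t\in P^+$, the step disconnects $s$ from $t$.

Now consider a vertex $v\in P$ that survives the step.

- If $v\in P^-$, take a simple path from $v$ to $t$. The vertices after its last vertex in $P^-$ have weight at least $d(t)-\theta>1/3$. After the step, $v$ reaches none of them.
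- If $v\in P^+$, take a simple path from $s$ to $v$. Its prefix through the first vertex in $P^+$ has weight at least $\theta>1/3$ and lies in $P^-\cup C_\theta$. After the step, no vertex of this prefix reaches $v$.

So either the weight reachable from $v$ or the weight that reaches $v$ falls by at least $1/3$. Hence $v$ is charged at most $6Z+1$ times in total. □

**Theorem 5.6.** *Under node-DP, every union of conjunctive regular path queries has a private approximation scheme with radius $O((\kappa/\gamma)^2)$.*

*Proof.* A derivation of $a$ chooses a disjunct, an assignment that projects to $a$, and a matching walk for each atom. Its multiset consists of all node visits on these walks. Then (P1) holds.

Let each disjunct have at most $b$ atoms. Take automata without empty transitions for the atoms, with $\sigma$ states in total, and form their product with the graph. Give the product vertex $(u,\text{state})$ the weight $bx_u/\gamma$, so that $Z=\sigma b\|x\|_1/\gamma$. Let $S$ be the set of nodes that occur in the cut given by Lemma 5.5.

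If $a\in q(\mathbf I-S)$, then each walk in a derivation of $a$ in $\mathbf I-S$ lifts to an accepting product walk that avoids the cut. Its endpoints are therefore at distance less than 1. Replacing each product walk by a shortest one gives a derivation in $\mathbf I$ of cost less than $\gamma$. This proves (P2) with $g(z)=O(z^2+z)$.

Finally, $c_{\mathbf I}(a,x)$ and a cheapest derivation can be found by enumerating the polynomially many assignments and computing shortest paths. This is a separation oracle for the LP, and only simple product paths are needed as constraints. The ellipsoid method therefore solves the LP in polynomial time. □

## 6 Hardness of All Other Component-wise Queries

We rule out mechanisms much weaker than schemes. Let $B=2^{(\log N)^{1/30}}$. A *weak estimator* for $q$ receives a public bound $N$, a $0/1$ table $\psi$, and an instance under the owner policy, of total length at most $N$. For all sufficiently large $N$, it runs in expected time $\mathrm{poly}(N)$, is $(\varepsilon,1/N)$-DP on these inputs, and satisfies
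$$Q^-_B(\mathbf I)/B-B\ \le\ \tilde Q(\mathbf I)\ \le\ B\cdot Q^+_B(\mathbf I)+B \tag{3}$$
with probability at least $1-\beta$. It may use either of two regimes:

- **(a)** $\varepsilon$ is a fixed constant and $\beta=1/N$;
- **(b)** $\varepsilon=1/\log N$ and $\beta=1/3$.

A scheme under the owner policy yields a weak estimator.

**Theorem 6.1.** *Let $q$ be component-wise.*

1. *If $q$ is not monotone, it has no weak estimator under randomized ETH.*
2. *If $q$ is monotone and has arbitrarily large minimal witnesses, it has no weak estimator under non-uniform ETH. Randomized ETH suffices if an answer and a minimal witness for it of size at least $w$ can be constructed in time $\mathrm{poly}(w)$.*

The idea is to encode a satisfying assignment as a set of $o(\log N)$ users whose deletion changes the answer drastically. Group privacy forces the mechanism to behave, with noticeable probability, as if those users were absent. For an unsatisfiable formula, no $B$ users have a comparable effect, so accuracy forbids this behavior. The main difficulty is that $B$ is super-polynomially larger than the hidden set.

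### 6.1 A Conflict Graph

Let $\varphi$ be a formula on $n$ variables produced by Theorem 3.3, with $n$ sufficiently large. Let $p$ be the power of two in $(n^{-1/7}/2,\,n^{-1/7}]$, and set
$$t=\left\lceil\frac{18d}{\eta p^3}\right\rceil=\Theta(n^{3/7}),\qquad k=8t,\qquad M=\lceil 2k(1-p)^{-n}\rceil=2^{O(n^{6/7})}.$$

Draw $M$ independent *candidates*. A candidate is a set that contains each of the $2n$ literals independently with probability $p$. It is *valid* if it contains no complementary pair and does not contain the negations of all literals of any clause. The *conflict graph* $G$ has one vertex for each valid candidate. Two vertices are adjacent if one contains a literal and the other contains its negation.

Call a graph *$t$-crowded* if every set $X$ of at least $t$ vertices contains a vertex with more than $|X|/4$ neighbors in $X$.

**Lemma 6.2.** *With probability $1-o(1)$, the following holds. If $\varphi$ is satisfiable, then $G$ has an independent set of size $k$. Otherwise, $G$ is $t$-crowded.*

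*Proof.* Fix a satisfying assignment, if there is one. A candidate contains only true literals with probability $(1-p)^n$, so the expected number of such candidates is at least $2k$. By a Chernoff bound, there are at least $k$ of them with probability $1-o(1)$. They are valid and pairwise non-adjacent.

Now let $\varphi$ be unsatisfiable. Fix a set $T$ of $t$ candidate indices and a graph $H$ on $T$ of maximum degree at most $t/3$. Let $\mathcal E$ be the event that these candidates are valid and induce $H$.

For a variable $\xi$, let $P_\xi$ and $\bar P_\xi$ be the sets of candidates in $T$ that contain $\xi$ and $\neg\xi$, respectively. If $\mathcal E$ occurs, every variable meets at least one of the following conditions.

- *True:* $\bar P_\xi=\emptyset$.
- *False:* $P_\xi=\emptyset$.
- *Mixed:* both sets are nonempty, and every member of one is $H$-adjacent to every member of the other.

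Fix one of the $3^n$ ways to assign a condition to each variable, and let $Z$ be the set of mixed variables.

Each of the first two conditions has probability $(1-p)^t$. Under the third, there are $u\in P_\xi$ and $v\in\bar P_\xi$ such that $P_\xi$ lies in the $H$-neighborhood of $v$ and $\bar P_\xi$ lies in that of $u$. Given $u$ and $v$, this forces at least $4t/3$ specified literal occurrences to be absent. The third condition therefore has probability at most
$$t^2(1-p)^{4t/3}=\theta\,(1-p)^t,\qquad\text{where }\theta=t^2(1-p)^{t/3}=o(1).$$
Conditions on different variables are independent. We claim that $\mathcal E$ and the assigned conditions hold together with probability at most $8^{-n}(1-p)^{tn}$.

If $|Z|\ge\eta n/(2d)$, the claim follows from $\theta^{|Z|}\le8^{-n}$.

Otherwise, extend the true and false conditions to an assignment $\alpha$. At least $\eta n/2$ of the clauses violated by $\alpha$ avoid $Z$. Among them, we can greedily choose at least $\eta n/(6d)$ with pairwise disjoint variables. For each chosen clause and each candidate in $T$, validity requires the candidate to omit the negation of some literal of the clause. This has probability at most $1-p^3$.

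These events concern disjoint sets of occurrences of literals that are true under $\alpha$ and whose variables lie outside $Z$. The assigned conditions concern no such literal. All the events are therefore independent, and we gain a factor of
$$(1-p^3)^{t\eta n/(6d)}\le e^{-3n}\le8^{-n}.$$
This proves the claim.

Take a union bound over $T$, $H$, and the conditions. Since $t^2=O(n^{6/7})$, the probability that some $t$ vertices of $G$ induce maximum degree at most $t/3$ is at most
$$M^t\,2^{t^2}\,3^n\,8^{-n}(1-p)^{tn}\le(3k)^t\,2^{t^2}(3/8)^n=o(1).$$

It remains to pass to larger sets. Suppose that $|X|\ge t$ and $X$ induces maximum degree at most $|X|/4$. Choose a uniformly random $t$-subset of $X$. Given that a vertex is chosen, its degree in the subset is hypergeometric with mean at most $t/4$. By Hoeffding's inequality, this degree exceeds $t/3$ with probability at most $e^{-t/72}$. Since $te^{-t/72}<1$, some $t$-subset has maximum degree at most $t/3$, which is the event just excluded. □

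### 6.2 From Conflicts to a Hypergraph

In a crowded graph, the independent sets are confined to a few small containers.

**Lemma 6.3** (after Kleitman and Winston [16]). *Let $X$ be a set of at most $K$ vertices of a $t$-crowded graph, where $K\ge2$, and let $s=\lceil\log_{4/3}K\rceil$. There are at most $(K+1)^s$ sets, each of size at most $s+t$, such that every independent subset of $X$ lies in one of them.*

*Proof.* Given an independent set $J\subseteq X$, start with $Y=X$ and $\Phi=\emptyset$. While $|Y|\ge t$, select the vertex $v$ of maximum degree within $Y$, breaking ties by a fixed order. If $v\notin J$, remove $v$ from $Y$. If $v\in J$, move $v$ to $\Phi$ and also remove its neighbors from $Y$.

Throughout, $J\subseteq\Phi\cup Y$. Each addition to $\Phi$ removes more than a quarter of $Y$, so $|\Phi|\le s$. A selected vertex belongs to $J$ exactly when it belongs to the final $\Phi$. Hence $\Phi$ determines the whole run, and in particular the final set $\Phi\cup Y$. There are at most $(K+1)^s$ choices of $\Phi$. □

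Set
$$r=\lceil n^{1/14}\rceil,\qquad K=\lfloor2^{n^{1/30}}\rfloor,\qquad W=\binom kr .$$
Note that $2^r\le W\le 2^{o(n)}$. Form the hypergraph whose hyperedges are the independent $r$-sets of $G$. Let $e(X)$ be the number of hyperedges contained in $X$.

**Lemma 6.4.** *The hypergraph has at most $2^{n^{0.93}}$ hyperedges and can be built in time $2^{O(n^{0.93})}$. With probability $1-o(1)$:*

- *if $\varphi$ is satisfiable, then $e(S)=W$ for some set $S$ of $k$ vertices;*
- *otherwise, $e(X)\le2^{-r}W$ for every set $X$ of at most $K$ vertices.*

*Proof.* There are at most $M^r=2^{O(n^{13/14})}$ sets to examine, and $13/14<0.93$. The satisfiable case follows from Lemma 6.2. In the other case, Lemma 6.3 applies with $s\le t$ and gives
$$e(X)\le(K+1)^s\binom{2t}{r}\le2^{O(n^{1/15})}\,4^{-r}W\le2^{-r}W.\qquad\square$$

*The Common Part of the Reductions.* Set $N=2^{\lceil n^{0.97}\rceil}$. Then
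$$k=o(\log N),\qquad B\le K=2^{o(r)},\qquad \mathrm{poly}(N)=2^{O(m^{0.98})}.$$
The users are the vertices of the hypergraph and $K+1$ additional *fillers*. We call a fact *protected* if every filler holds it. A protected fact survives any deletion that includes at most $K$ fillers.

Each reduction uses copies of one set $A$ of facts and one answer $a$. By genericity, we may assume that their values lie in $[0,c)$ with $c=O(|A|)$. The $i$th copy is obtained by the shift $\pi_i(v)=v+ic$. Let $\psi$ be the indicator of the tuples $\pi_i(a)$. Since $q$ is component-wise and generic, if the surviving facts of copy $i$ are $\pi_i(A_i)$, then
$$Q=|\{i:a\in q(A_i)\}|. \tag{4}$$

**Lemma 6.5.** *Let $\mathcal M$ be an $(\varepsilon,1/N)$-DP mechanism in regime (a) or (b), let $k=o(\log N)$, and let $\mathcal O$ be a given half-line. With $O(\sqrt N)$ runs of $\mathcal M(\mathbf I)$, one can distinguish the following cases with probability $1-o(1)$:*

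- *$\Pr[\mathcal M(\mathbf I-S)\in\mathcal O]\ge1-\beta$ for some set $S$ of at most $k$ users;*
- *$\Pr[\mathcal M(\mathbf I)\in\mathcal O]\le\beta$.*

*Proof.* In the first case, (1) gives $\Pr[\mathcal M(\mathbf I)\in\mathcal O]\ge e^{-\varepsilon k}(1-\beta)-k/N$. In regime (a), this is $N^{-o(1)}$, against $1/N$ in the second case, so we test whether any of $\lceil\sqrt N\rceil$ runs lands in $\mathcal O$. In regime (b), it is $2/3-o(1)$, against $1/3$, so we take a majority vote. □

It now suffices to construct $\mathbf I$ and $\mathcal O$, in time $\mathrm{poly}(N)$, so that the first case holds for satisfiable formulas and the second for unsatisfiable ones. Cutting off the total running time by Markov's inequality then gives a bounded-error algorithm for 3SAT that runs in time $2^{O(m^{0.98})}$. We condition below on the conclusion of Lemma 6.4.

### 6.3 Non-monotone Queries

*Proof of Theorem 6.1(1).* Since $q$ is not monotone, adding some single fact removes an answer. Thus there are fixed $A$, $f\in A$, and $a$ with
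$$a\in q(A\setminus\{f\}),\qquad a\notin q(A).$$
Make one copy of $A$ for each hyperedge. Let its copy of $f$ be held by exactly the users in that hyperedge, and protect all its other facts. The input has length at most $N$.

The answer of a copy appears exactly when its whole hyperedge is deleted. By (4), for every set $X$ of users with at most $K$ fillers,
$$Q(\mathbf I-X)=e(X). \tag{5}$$

Let $\mathcal O=[W/(2B),\infty)$. If $\varphi$ is satisfiable, take $S$ from Lemma 6.4. Then $Q^-_B(\mathbf I-S)\ge W$, so an output on $\mathbf I-S$ that obeys (3) is at least $W/B-B\ge W/(2B)$.

If $\varphi$ is unsatisfiable, then $Q^+_B(\mathbf I)\le2^{-r}W$. An output on $\mathbf I$ that obeys (3) is at most $B2^{-r}W+B<W/(2B)$. Lemma 6.5 completes the proof. □

### 6.4 Monotone Queries with Large Witnesses

Here one large witness tests many hyperedges at once.

*Proof of Theorem 6.1(2).* Suppose first that we are given a minimal witness $A$ for an answer $a$, with
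$$2^{n^{0.93}}\le|A|\le2^{n^{0.96}}. \tag{6}$$
Assign the hyperedges independently and uniformly to $h=\lfloor W/n\rfloor$ buckets, and make one copy of $A$ for each bucket. Give each hyperedge its own fact in the copy for its bucket, which is possible by (6). Let that fact be held by exactly the users in the hyperedge. Protect all remaining facts. The input has length $2^{O(n^{0.96})}\le N$.

By minimality, a copy loses its answer as soon as it loses any fact. So, for a set $X$ with at most $K$ fillers, $Q(\mathbf I-X)$ is the number of buckets with no hyperedge inside $X$.

Let $\mathcal O=(-\infty,B]$. If $\varphi$ is satisfiable, take $S$ from Lemma 6.4. The probability that some bucket receives none of the $W$ hyperedges inside $S$ is at most $he^{-W/h}\le We^{-n}=o(1)$. Otherwise $Q(\mathbf I-S)=0$, and monotonicity gives $Q^+_B(\mathbf I-S)=0$. An output on $\mathbf I-S$ that obeys (3) then lies in $\mathcal O$.

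If $\varphi$ is unsatisfiable, then $Q^-_B(\mathbf I)\ge h-2^{-r}W\ge h/2$. An output on $\mathbf I$ that obeys (3) is at least $h/(2B)-B>B$. Lemma 6.5 applies.

It remains to supply the witness. If large witnesses can be constructed in polynomial time, we request one of size at least $2^{n^{0.93}}$. It satisfies (6), and we contradict randomized ETH.

In general, take any sufficiently large minimal witness $A$, and put $m=\lceil(\log|A|)^{1/0.96}\rceil$. Every $n\in[m^{1.01},2m^{1.01}]$ satisfies (6), because
$$n^{0.96}\ge\log|A|\qquad\text{and}\qquad n^{0.93}=O\big((\log|A|)^{0.98}\big).$$
Hard-wire $A$ and $a$, amplify the success probability, and fix the random bits. This gives a circuit of size $2^{O(m^{0.98})}$ for 3SAT with $m$ clauses. There are infinitely many such $m$, which contradicts non-uniform ETH. □

*Proof of Theorem 1.2.* Corollary 5.3 gives (1)⇒(2), and (2)⇒(3) is immediate. If (1) fails, then by Lemma 3.1 one of the two cases of Theorem 6.1 applies, so (3) fails. □

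**Corollary 6.6.** *Assume non-uniform ETH, and let $q$ be any query. Its grouped version $q^G$ has a private approximation scheme under the owner policy if and only if $q$ is SPJU.*

*Example 6.7.* In Example 1.1, the first query has a scheme. The second is not monotone. The third has directed paths as minimal witnesses. Both are therefore hard under randomized ETH.

For these two queries, we do not even need different users to hold the same fact. In the second, give every complaint row its own `cid`. In the third, subdivide every link row by a fresh page, keeping its owner. The counts in the reductions do not change. By Theorem 5.6, the third query becomes tractable when the pages themselves are the users. □

### 6.5 Two-Sided Error Bounds

In [9], the absolute error is compared with a multiple of the downward sensitivity. A generous version of that requirement is
$$|\tilde Q(\mathbf I)-Q(\mathbf I)|\ \le\ B\cdot DS^B_Q(\mathbf I)+Q(\mathbf I)/2+B. \tag{7}$$
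To rule it out, we also need the answer to be stable around $\mathbf I-S$.

For non-monotone queries, we obtain this from a *planted clique assumption*: no algorithm with running time $\nu^{O(\sqrt{\log\nu})}$ distinguishes, with constant advantage, the random graph $G(\nu,1/2)$ from the same graph with a randomly planted clique of size $\lceil\nu^{1/3}\rceil$. See [1, 21] for background. The best known algorithms take time $\nu^{\Theta(\log\nu)}$.

**Theorem 6.8.** *Replace (3) by (7) in the definition of a weak estimator. Then Theorem 6.1(2) holds unchanged, and Theorem 6.1(1) holds with the planted clique assumption in place of ETH.*

*Proof.* Consider the reduction of Section 6.4. In the satisfiable case, both $Q$ and $DS^B_Q$ vanish on $\mathbf I-S$, so (7) bounds the output by $B$. In the unsatisfiable case, $Q(\mathbf I)=h$ and $DS^B_Q(\mathbf I)\le2^{-r}W$, so (7) forces an output of at least $h/2-B2^{-r}W-B>B$. The same proof therefore applies.

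For a non-monotone query, let $L=\log\nu$, and redefine
$$t=\lceil100L\rceil,\quad r=\lceil\sqrt L\rceil,\quad N=\nu^{2r},\quad K=\lceil B\rceil,\quad W=\binom{10t}{r}.$$
With $s$ as in Lemma 6.3, we have $(K+1)^{s+1}=2^{O(L^{1/10})}=2^{o(r)}$.

Keep $\lceil1500\,\nu^{2/3}L\rceil$ random vertices of the input, and let $G$ be the complement of the graph they induce. Let $S$ be the set of retained planted vertices, which is empty in the unplanted case. Put $k=|S|$. The following facts hold with probability $1-o(1)$.

- In the planted case, $10t\le k\le20t=o(\log N)$.
- The graph $G-S$ is $t$-crowded. Indeed, a fixed set of $u\ge t$ vertices spans at most $u^2/8$ edges with probability at most $e^{-u^2/20}$, and there are at most $\nu^u\le e^{u^2/100}$ such sets.
- In the planted case, every vertex outside $S$ has at most $0.6k$ non-neighbors in $S$. Each vertex violates this with probability at most $e^{-k/50}$.

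Use the independent $r$-sets of $G$ as hyperedges, and build $\mathbf I$ as in Section 6.3. Its length is at most $N$, and (5) holds.

In the unplanted case, $Q(\mathbf I)=0$. By Lemma 6.3, $DS^B_Q(\mathbf I)\le2^{o(r)}5^{-r}W$. An output that obeys (7) is thus below $W/4$.

In the planted case, $Q(\mathbf I-S)=\binom kr\ge W$. Let $X$ be a set of at most $K$ further vertices. A hyperedge inside $S\cup X$ but not inside $S$ contains some $v\in X$. It lies in the union of a container for $X$ and the non-neighbors of $v$ in $S$. This union has size at most $s+t+0.6k\le3k/4$. Consequently,
$$DS^B_Q(\mathbf I-S)\le K(K+1)^s\,(3/4)^r\binom kr=2^{-\Omega(r)}\binom kr.$$
An output on $\mathbf I-S$ that obeys (7) is therefore at least $W/4$. Lemma 6.5, with $\mathcal O=[W/4,\infty)$, detects the clique in time $\mathrm{poly}(N)=\nu^{O(\sqrt{\log\nu})}$. □

## 7 Additional Discussion

Under non-uniform ETH, a private SQL engine that goes beyond SPJU queries and supports grouping cannot offer polynomial time, down-neighborhood accuracy in the sense of Definition 4.1, and arbitrary FK policies together. Theorem 5.6 shows that restricting the policy can recover a substantial class of recursive queries. Classifying all queries under a fixed narrower policy, such as node-DP, remains open.

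The lower bounds have three further limits. They do not classify ungrouped queries that are not component-wise. They do not cover the regime in which $\varepsilon$ and $\beta$ are both constant. For non-monotone queries, the two-sided bound (7) is excluded only under the planted clique assumption, and we do not know whether ETH suffices.
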